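\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A_{\mathcal G}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A short proof of the maximum principle for stochastic Volterra integral equations with pure delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle of Konan and Aman for stochastic Volterra equations whose coefficients depend on the state only through its value at a fixed positive delay. The filtration is Brownian. The coefficients, and the time derivatives of the Volterra kernels, have bounded derivatives in the state and the control. We solve the anticipated adjoint equation by finitely many substitutions. An ordinary integration by parts then gives an exact formula for the increment of the performance functional. This formula yields both the sufficient principle (under concavity) and the necessary principle (for unconstrained perturbations). The only tools from stochastic calculus are It\^o's isometry and representation theorem, and two regularity hypotheses of the original are not needed. Examples show that the printed principles require two corrections, which we make: the Hamiltonian must not be shifted in time, and the necessary condition holds at almost every time.
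\end{abstract}

\noindent\textbf{MSC}: Primary: 93E20; Secondary: 60H20, 49K45.

\noindent\textbf{Keywords}: Stochastic Volterra integral equations, delay, anticipated backward equations, maximum principle, partial information.

\section{Introduction}

When a controlled random system remembers its past, the state is not Markovian, and optimal controls are often characterized by a maximum principle. For stochastic Volterra integral equations, the adjoint processes solve a backward stochastic Volterra integral equation (BSVIE). A delay makes this equation time-advanced, or anticipated. The delay is usually treated as an additional difficulty. In the problem studied here it can be used to shorten the proof.

Fix $T,\delta>0$. The state satisfies $X^u=x_0$ on $[-\delta,0]$ and, for $t\in[0,T]$,
\begin{equation}\label{state}
X^u(t)=x_0(t)+\int_0^t b(t,s,X^u(s-\delta),u(s))\,ds+\int_0^t\sigma(t,s,X^u(s-\delta),u(s))\,dB(s).
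\end{equation}
A controller with partial information wishes to maximize
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T f(s,X^u(s-\delta),u(s))\,ds+g(X^u(T))\Big].
\end{equation}
Konan and Aman \cite[Theorems 3.1, 4.1, 5.1]{KA} state a maximum principle for this problem in three parts. The anticipated adjoint equation has a solution. Under concavity, a control that maximizes the conditional Hamiltonian is optimal. A control is critical for $J$ if and only if it is critical for the conditional Hamiltonian.

Results of this kind have been reached by two routes. The first uses Malliavin calculus and is due to Agram and \O ksendal \cite{AO} and to Agram, \O ksendal and Yakhlef \cite{AOY}. It is the route of \cite{KA}, where one assumes that an adjoint process is smooth in time and that the state is differentiable in the control. One then applies It\^o's formula and Hida--Malliavin duality, once for necessity and once for sufficiency. The solvability of the adjoint equation is referred to Wen and Shi \cite{WS}. The second route is Yong's duality between a linear Volterra equation and a BSVIE \cite{Yong}. Hamaguchi \cite{H1,H2} carried it out without It\^o's formula on an infinite horizon, and included delays by enlarging the state. Yang and Guo \cite{YG} treated delayed games on a finite horizon. This route covers more general dynamics than \eqref{state}, with a different adjoint equation. It rests on a linearization of the state equation and on a well-posedness theory for BSVIEs, obtained by contraction or by a priori estimates and continuation.

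Our proof needs no linearized equation, no well-posedness theory, no Malliavin calculus and no It\^o formula. It consists of two observations.
\begin{enumerate}
\item Take the \emph{driver} of the adjoint equation as the unknown. Both adjoint processes are explicit in terms of it, and its value at $t$ is determined by its values after $t+\delta$. So $\lceil T/\delta\rceil$ substitutions solve the equation. This step uses the special form of \eqref{state}.
\item Pair that driver with the difference of two states. An integration by parts for fixed $\omega$ gives an \emph{exact} formula for $J(u)-J(\hat u)$. Sufficiency is a statement about the sign of its terms, and necessity is a statement about their size.
\end{enumerate}
We prove all three parts for a Brownian filtration, under the bounded-derivative assumptions (H1)--(H2) below. For the necessary principle we keep the perturbation hypotheses of \cite{KA}. Its hypotheses (A3), on the smoothness of the adjoint process, and (A6), on the differentiability of the state, are dropped. Read literally, the sufficient and necessary principles of \cite{KA} are false, and we prove them in corrected form. Remarks \ref{rem:shift} and \ref{rem:ae} give the corrections and the counterexamples that force them. Remarks \ref{rem:hyp} and \ref{rem:adj} compare the hypotheses and the adjoint equations.

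The ingredients have a history. The first step in the proof of Proposition \ref{prop:dual}(b) is Yong's duality computation. The method of steps is classical \cite{BC}, and is applied to time-advanced backward differential equations by \O ksendal, Sulem and Zhang \cite{OSZ}. Increment formulas go back at least to Rozonoer \cite{Roz}, and the concavity argument is Mangasarian's \cite{Man}. An inequality form of our formula, without delay, occurs in the sufficiency proof of \cite{AOY}. For BSVIEs with non-adapted drivers see Wang, Yong and Zhou \cite{WYZ}. Their Section 1.1 also reviews equations containing diagonal values, and the known link between these and Yong's equations. What we add is the reduction of the whole theorem to the two observations above.

Section 2 contains the assumptions and the duality formula. Section 3 solves the adjoint equation and proves the increment formula. Sections 4 and 5 deduce the two principles, and Section 6 treats a consumption problem.

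\section{Formulation of the problem}

Let $(\F_t)$ be the augmented filtration of a real Brownian motion $B$, and let $(\G_t)$ be a subfiltration. We write $L^2(\Omega)$ for the separable space $L^2(\Omega,\F_T,\mathbb P)$, and $L^2$ for $L^2([0,T]\times\Omega)$, with norm $\|\cdot\|$. The progressively measurable elements of $L^2$ form the subspace $L^2_a$. For adapted processes that are continuous in probability we always take progressive versions.

Let $U\subset\R$ be nonempty and convex, let $x_0$ be a square-integrable Borel function on $[-\delta,T]$, and put $N=\lceil T/\delta\rceil$. A dot denotes the derivative in the first time variable. In Sections 2--5 we assume:
\begin{description}
\item[(H1)] The coefficients $b(t,s,x,v)$, $\sigma(t,s,x,v)$ and $f(s,x,v)$ are jointly measurable, with the progressive $\sigma$-field in $(s,\omega)$, and $b,\sigma$ are $C^1$ in $t\in[s,T]$. Each $g(x)$ is $\F_T$-measurable, and $\E|g(0)|<\infty$.
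\item[(H2)] The functions $b,\sigma,\dot b,\dot\sigma,f,g$ are differentiable in $(x,v)\in\R\times U$, with gradients bounded by a constant $L$.
\end{description}
A \emph{kernel} is a random field $a(t,s)$, $0\le s\le t\le T$, which is measurable as in (H1), is $C^1$ in $t$, and satisfies
\[
\E\int_0^T\Big(|a(s,s)|^2+\int_s^T|\dot a(t,s)|^2\,dt\Big)ds<\infty .
\]
Note that then $\sup_t|a(t,\cdot)|\in L^2$. The set $\A$ of \emph{admissible controls} consists of the $U$-valued, $(\G_t)$-adapted c\`adl\`ag processes $u$ such that $b(t,s,0,u(s))$ and $\sigma(t,s,0,u(s))$ are kernels and $\E\int_0^T|f(s,0,u(s))|\,ds<\infty$.

\begin{remark}\label{rem:hyp}
We have made explicit three things that are used tacitly in \cite{KA}. The Brownian filtration is required by the Clark--Ocone formula used there. The mixed derivatives $\dot b_v,\dot\sigma_v$ occur there in the derivative of the Hamiltonian, and we read the smoothness and boundedness assumption (A1) of \cite{KA} as covering them. Finally, controls need some integrability. Our condition excludes no control if $b,\sigma,\dot b,\dot\sigma,f$ are bounded. It excludes no square-integrable control if they are bounded at one point $(x,v)$.
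\end{remark}

\begin{proposition}[State equation]\label{prop:state}
For $u\in\A$, equation \eqref{state} has a unique solution, and $\sup_t\E|X^u(t)-x_0(t)|^2<\infty$. In particular $J(u)$ is finite. There is a constant $C$ such that
\begin{equation}\label{lip}
\sup_{t\le T}\E|X^u(t)-X^w(t)|^2\le C\|u-w\|^2,\qquad u,w\in\A .
\end{equation}
\end{proposition}

\begin{proof}
For $t\le k\delta$, the right side of \eqref{state} involves $X^u$ only up to time $(k-1)\delta$. Thus \eqref{state} defines $X^u$ in $N$ steps, and (H2) and It\^o's isometry give the moment bound at each step. Let $m(t)=\sup_{r\le t}\E|X^u(r)-X^w(r)|^2$. Then $m(t)=0$ for $t\le0$, and the same two facts give
\[
m(t)\le 2(T+1)L^2\big(T\,m(t-\delta)+\|u-w\|^2\big),\qquad t\in[0,T].
\]
Applying this $N$ times gives \eqref{lip}.
\end{proof}

It\^o's representation theorem \cite[Theorem 4.3.3]{Ok} says that each $F\in L^2(\Omega)$ equals $\E F+\int_0^T RF(s)\,dB(s)$ for a unique $RF\in L^2_a$. By the isometry, $R$ is a linear map of norm at most one, and
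\begin{equation}\label{iso}
\E\Big[F\int_0^t\varphi(s)\,dB(s)\Big]=\E\int_0^t RF(s)\,\varphi(s)\,ds,\qquad\varphi\in L^2_a .
\end{equation}

Adjoint processes will lie in the space $\mathcal S$ of pairs $(p,q)$ such that $p\in L_a^2$, $q(t,\cdot)\in L^2_a$ for each $t\in[0,T]$, $q$ is continuous in $t$, and $\sup_t|q(t,\cdot)|\in L^2$. We identify versions of $p$, and we identify $q$ with $q'$ if $q(\cdot,s)=q'(\cdot,s)$ for a.e.\ $(s,\omega)$. The diagonal $q(s,s)$ is then a well-defined element of $L^2$.

Given $\xi\in L^2(\Omega)$ and $h\in L^2$, not necessarily adapted, let $\zeta(t,s)$ be a jointly measurable version of $R(h(t))(s)$, progressive in $(s,\omega)$. Since $\E\iint\zeta^2\le\|h\|^2$, we may take $\zeta(\cdot,s)$ square-integrable for every $(s,\omega)$. Define
\begin{equation}\label{pq}
P(t)=\xi+\int_t^T h(r)\,dr,\qquad p(t)=\E[P(t)\mid\F_t],\qquad q(t,s)=R\xi(s)+\int_t^T\zeta(r,s)\,dr .
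\end{equation}

\begin{proposition}[Representation and duality]\label{prop:dual}
\textup{(a)} The pair $(p,q)$ in \eqref{pq} is the only element of $\mathcal S$ such that, for each $t$, almost surely,
\begin{equation}\label{lin}
p(t)=\xi+\int_t^T h(s)\,ds-\int_t^T q(t,s)\,dB(s),\qquad p(t)=\E p(t)+\int_0^t q(t,s)\,dB(s).
\end{equation}
\textup{(b)} If $a,c$ are kernels and $Z(t)=\int_0^t a(t,s)\,ds+\int_0^t c(t,s)\,dB(s)$, then
\begin{multline}\label{dual}
\E\Big[\xi Z(T)+\int_0^T h(t)Z(t)\,dt\Big]\\
=\E\int_0^T\Big[p(s)a(s,s)+q(s,s)c(s,s)+\int_s^T\big(p(t)\dot a(t,s)+q(t,s)\dot c(t,s)\big)dt\Big]ds .
\end{multline}
\end{proposition}

\begin{proof}
(a) The equations \eqref{lin} together say exactly that $p(t)=\E[P(t)\mid\F_t]$ and $q(t,\cdot)=R(P(t))$. The pair \eqref{pq} lies in $\mathcal S$ and has these properties, because the bounded linear map $R$ commutes with the integral in $r$. Uniqueness follows, since $q$ is determined by its values at rational $t$.

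(b) Apply \eqref{iso} with $F=\xi$ and with $F=h(t)$. By Fubini's theorem, the left side of \eqref{dual} equals
\[
\E\int_0^T\Big\{\Big[\xi a(T,s)+\int_s^T h(t)a(t,s)\,dt\Big]+\Big[R\xi(s)c(T,s)+\int_s^T\zeta(t,s)c(t,s)\,dt\Big]\Big\}ds .
\]
Fix $(s,\omega)$ and integrate by parts in $t$, using $h=-\dot P$ and $\zeta=-\dot q$. The two brackets become
\[
P(s)a(s,s)+\int_s^T P(t)\dot a(t,s)\,dt\qquad\text{and}\qquad q(s,s)c(s,s)+\int_s^T q(t,s)\dot c(t,s)\,dt .
\]
Since $a(s,s)$ and $\dot a(t,s)$ are $\F_s$-measurable and $s\le t$, we may replace $P$ by $p$ under the expectation. All the integrals converge absolutely by the Cauchy--Schwarz inequality.
\end{proof}

\section{The time-advanced BSVIE for the adjoint processes}

Fix $\hat u\in\A$, with state $\hat X$. The Hamiltonian associated with $(p,q)\in\mathcal S$ is
\begin{equation}\label{ham}
\begin{split}
H(s,x,v)={}&f(s,x,v)+p(s)b(s,s,x,v)+q(s,s)\sigma(s,s,x,v)\\
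&+\int_s^T\big(p(t)\dot b(t,s,x,v)+q(t,s)\dot\sigma(t,s,x,v)\big)dt .
\end{split}
\end{equation}
For a.e.\ $(s,\omega)$ it is finite at $(0,\hat u(s))$. By (H2) and dominated convergence it is then finite and differentiable on $\R\times U$, with
\begin{equation}\label{gamma}
|\nabla H(s,x,v)|\le\Gamma(s):=L\Big(1+|p(s)|+|q(s,s)|+\int_s^T\big(|p(t)|+|q(t,s)|\big)dt\Big),\qquad\Gamma\in L^2 .
\end{equation}
We write $\hat H(s)$, $\hat H_x(s)$, $\hat H_v(s)$ for the values of $H$ and its partial derivatives at $(s,\hat X(s-\delta),\hat u(s))$. The time-advanced driver is
\begin{equation}\label{mu}
\mu(t)=\hat H_x(t+\delta)\quad\text{for }t\le T-\delta,\qquad\mu(t)=0\quad\text{for }t>T-\delta .
\end{equation}

\begin{theorem}[Adjoint equation and increment formula]\label{thm:adj}
Assume \textup{(H1)--(H2)} and let $\hat u\in\A$.

\textup{(a)} There is a unique $(p,q)\in\mathcal S$ such that, for each $t\in[0,T]$, almost surely,
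\begin{align}
p(t)&=g'(\hat X(T))+\int_t^T\mu(s)\,ds-\int_t^T q(t,s)\,dB(s),\label{adj}\\
p(t)&=\E p(t)+\int_0^t q(t,s)\,dB(s).\label{M}
\end{align}
Moreover $q$ is absolutely continuous in $t$, and $\E\int_0^T\!\int_0^T\dot q(t,s)^2\,ds\,dt<\infty$.

\textup{(b)} Let $H$ be the Hamiltonian of this pair. For $u\in\A$, put $Z=X^u-\hat X$ and
\begin{align*}
W(s)&=H(s,X^u(s-\delta),u(s))-\hat H(s)-\hat H_x(s)Z(s-\delta),\\
G&=g(X^u(T))-g(\hat X(T))-g'(\hat X(T))Z(T).
\end{align*}
Then $W$ and $G$ are integrable, and
\begin{equation}\label{incr}
J(u)-J(\hat u)=\E\int_0^T W(s)\,ds+\E G .
\end{equation}
\end{theorem}

\begin{proof}
(a) Let $\xi=g'(\hat X(T))$. For $h\in L^2$, form $(p,q)$ by \eqref{pq} and let $\Psi h$ be the resulting driver \eqref{mu}. By \eqref{gamma}, $\Psi$ maps $L^2$ into itself. By Proposition \ref{prop:dual}(a), the solutions of \eqref{adj}--\eqref{M} are exactly the pairs formed from fixed points of $\Psi$.

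Now $\Psi h(t)$ involves $p(r)$ and $q(r,\cdot)$ only for $r\ge t+\delta$. By \eqref{pq}, these involve $h$ only on $[t+\delta,T]$. Hence
\[
h=h'\ \text{ a.e.\ after time }\tau\quad\Longrightarrow\quad\Psi h=\Psi h'\ \text{ a.e.\ after time }\tau-\delta .
\]
Starting from $\tau=T$, we see that $\Psi^N$ is a constant map. Its value $h^*$ satisfies $\Psi h^*=\Psi^N(\Psi0)=h^*$, and any fixed point satisfies $h=\Psi^Nh=h^*$. The regularity of $q$ is visible in \eqref{pq}.

(b) For $\phi=b,\sigma,f,H$, let $\Delta\phi$ be the value of $\phi$ at $(X^u(s-\delta),u(s))$ minus its value at $(\hat X(s-\delta),\hat u(s))$. By admissibility, (H2) and Proposition \ref{prop:state}, $\Delta b$ and $\Delta\sigma$ are kernels. Apply \eqref{dual} with $a=\Delta b$, $c=\Delta\sigma$ and $h=\mu$. The integrand on the right is $\Delta H-\Delta f$. On the left, substitute $s=t+\delta$ and use $Z=0$ on $[-\delta,0]$. This gives
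\[
\E[\xi Z(T)]+\E\int_0^T\hat H_x(s)Z(s-\delta)\,ds=\E\int_0^T\big(\Delta H(s)-\Delta f(s)\big)ds,
\]
where every term is integrable. Solve for $\E\int_0^T\Delta f\,ds$ and add $\E[g(X^u(T))-g(\hat X(T))]$ to obtain \eqref{incr}.
\end{proof}

From now on $H$ is the Hamiltonian of the pair given by Theorem \ref{thm:adj}.

\begin{remark}\label{rem:adj}
Equation \eqref{M} is Yong's M-solution condition \cite{Yong}. It fixes the values $q(t,s)$, $s<t$, which enter $H$. In \cite{KA} it is used in the Clark--Ocone form $q(t,s)=\E[D_sp(t)\mid\F_s]$. A square-integrable solution satisfying hypothesis (A3) of \cite{KA} lies in $\mathcal S$, so it coincides with ours.

The driver \eqref{mu} is the one derived in the proof of \cite[Theorem 3.1]{KA}. The statement of that theorem has misprints: a plus sign and the cut-off at $T-\delta$ are missing, $\sigma_x$ is multiplied by $p$ instead of $q$, and the arguments inside the integral differ. With the sign and the cut-off restored, our proof of (a) also applies to the printed driver, which is bounded by $2\Gamma(t+\delta)$ and involves $p(r),q(r,\cdot)$ only for $r\ge t+\delta$.
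\end{remark}

\section{Sufficient maximum principle}

The first use of \eqref{incr} is to determine the sign of its two terms.

\begin{theorem}[Sufficient maximum principle]\label{thm:suff}
Assume \textup{(H1)--(H2)}, let $\hat u\in\A$, and suppose that:
\begin{itemize}
\item[(i)] $g$ is concave almost surely, and $H(t,\cdot,\cdot)$ is concave for a.e.\ $(t,\omega)$;
\item[(ii)] for a.e.\ $t$, $\hat u(t)$ maximizes the conditional Hamiltonian, that is, for each $v\in U$,
\[
\E\big[H(t,\hat X(t-\delta),v)-\hat H(t)\bigm|\G_t\big]\le0\quad\text{a.s.}
\]
\end{itemize}
Then $J(u)\le J(\hat u)$ for all $u\in\A$.
\end{theorem}

The variable in (ii) is bounded by $\Gamma(t)|v-\hat u(t)|$. Its conditional expectation is therefore defined on each event $\{|\hat u(t)|\le n\}\in\G_t$, and hence on $\Omega$.

\begin{proof}
Let $u\in\A$. Concavity gives $G\le0$ and $W(t)\le\hat H_v(t)(u(t)-\hat u(t))$. By \eqref{incr}, it suffices to show that $\E W(t)\le0$ for a.e.\ $t$.

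Fix $t$ at which (i) and (ii) hold and $\Gamma(t)$, $W(t)$ are integrable. Let $A_n=\{|u(t)|+|\hat u(t)|\le n\}\in\G_t$. By (ii),
\[
\E\big[\one_{A_n}\big(H(t,\hat X(t-\delta),w)-\hat H(t)\big)\big]\le0
\]
for every $\G_t$-measurable $w$ taking finitely many values in $U$. By \eqref{gamma} and uniform approximation on $A_n$, this also holds for $w=\hat u(t)+\varepsilon(u(t)-\hat u(t))$ with $0<\varepsilon\le1$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Dominated convergence gives
\[
\E[\one_{A_n}W(t)]\le\E\big[\one_{A_n}\hat H_v(t)(u(t)-\hat u(t))\big]\le0 .
\]
Now let $n\to\infty$.
\end{proof}

\begin{remark}\label{rem:shift}
Section 3 of \cite{KA} defines the Hamiltonian as $H(t+\delta,x,v)\one_{[0,T-\delta]}(t)$, whereas the sufficiency proof there expands it as the unshifted $H$. The shifted function ignores the control on $[0,\delta)$, and both principles fail for it. Indeed, take $U=\R$, $b=\sigma=g=0$ and $f(t,x,v)=\varphi(t)\sin v$, where $\varphi\ge0$ is smooth, nonzero and supported in $(0,\min(\delta,T))$. The shifted Hamiltonian vanishes identically, yet $\hat u=0$ is neither optimal nor critical. The shift belongs only in the driver \eqref{mu}.
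\end{remark}

\section{Necessary maximum principle}

We now drop concavity and estimate the size of the terms in \eqref{incr}. The following are hypotheses (A4) and (A5) of \cite{KA}, with half-open intervals so that the perturbations are c\`adl\`ag. As in \cite{KA}, the second one forces $U=\R$.
\begin{description}
\item[(H3)] If $u,\beta\in\A$ and $\beta$ is bounded, then $u+\varepsilon\beta\in\A$ for all small $|\varepsilon|$.
\item[(H4)] If $0\le r<r'\le T$ and $\alpha$ is bounded and $\G_r$-measurable, then $\alpha\one_{[r,r')}\in\A$.
\end{description}

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
Assume \textup{(H1)--(H4)} and let $\hat u\in\A$. For every bounded $\beta\in\A$ the following derivative exists, and
\begin{equation}\label{grad}
\frac{d}{d\varepsilon}J(\hat u+\varepsilon\beta)\Big|_{\varepsilon=0}=\E\int_0^T\hat H_v(s)\beta(s)\,ds .
\end{equation}
Moreover, the following are equivalent:
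\begin{itemize}
\item[(i)] this derivative vanishes for every bounded $\beta\in\A$;
\item[(ii)] $\E[\hat H_v(t)\mid\G_t]=0$ a.s., for a.e.\ $t\in[0,T]$.
\end{itemize}
When they hold, the equality in \textup{(ii)} holds at every $t<T$ at which $\hat H_v$ is weakly right-continuous in $L^1(\Omega)$.
\end{theorem}

\begin{proof}
Use \eqref{incr} with $u=\hat u+\varepsilon\beta$, and put $d_\varepsilon(s)=(Z(s-\delta),\varepsilon\beta(s))$. By \eqref{lip}, $\|d_\varepsilon\|=O(|\varepsilon|)$. The difference $W(s)-\varepsilon\hat H_v(s)\beta(s)$ is the first-order Taylor remainder of $H(s,\cdot,\cdot)$ for the increment $d_\varepsilon(s)$. Write it as $\rho_\varepsilon(s)|d_\varepsilon(s)|$, with $\rho_\varepsilon=0$ where $d_\varepsilon=0$. By \eqref{gamma}, $|\rho_\varepsilon|\le2\Gamma$.

Every sequence $\varepsilon\to0$ has a subsequence along which $d_\varepsilon\to0$ a.e., and along it $\rho_\varepsilon\to0$ a.e.\ by differentiability. So $\|\rho_\varepsilon\|\to0$ by dominated convergence, and
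\[
\E\int_0^T|W(s)-\varepsilon\hat H_v(s)\beta(s)|\,ds\le\|\rho_\varepsilon\|\,\|d_\varepsilon\|=o(|\varepsilon|).
\]
The same argument for $g$, with the increment $Z(T)$, gives $\E|G|=o(|\varepsilon|)$. This proves \eqref{grad}. Conditioning on $\G_s$ in \eqref{grad} shows that (ii) implies (i).

Assume (i). By (H4) and \eqref{grad},
\begin{equation}\label{test}
\int_r^{r'}\E[\alpha\hat H_v(s)]\,ds=0\qquad\text{for all }r<r'\text{ and all bounded $\G_r$-measurable }\alpha .
\end{equation}
Differentiating from the right at $r'=r$ proves the last assertion of the theorem. Without any continuity, \eqref{test} gives $\E[\alpha\hat H_v(t)]=0$ for a.e.\ $t>r$. Put $V_r=L^2(\G_r)\subset L^2(\Omega)$. Let $r$ run over the rationals, and $\alpha$ over a countable dense set of bounded elements of $V_r$. We find that, for a.e.\ $t$, $\hat H_v(t)$ is orthogonal to $V_{t-}=\overline{\bigcup_{r<t}V_r}$. The spaces $V_t\ominus V_{t-}$ are pairwise orthogonal and $L^2(\Omega)$ is separable, so $V_{t-}=V_t$ for all but countably many $t$. This proves (ii).
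\end{proof}

\begin{remark}\label{rem:ae}
In \cite{KA}, (ii) is asserted for every $t$, by differentiating \eqref{test}. This needs a continuity property that the hypotheses do not supply. Fix $s_0\in(0,T)$ and take $x_0=\sigma=f=0$, $g(x)=\sin x$ and $b(t,s,x,v)=\one_{\{s_0\}}(s)\sin v$. Then $J$ is constant, so $\hat u=0$ is critical. But $p=1$, $q=0$ and $\hat H_v(s_0)=1$.
\end{remark}

\section{Optimal consumption from a delayed cash flow}

The increment formula also applies to the example of \cite[Section 6]{KA}. There $U=(0,\infty)$ and
\[
b=b_0(t,s)x-v,\qquad\sigma=\sigma_0(s)x,\qquad f=\log v,\qquad g=\theta x .
\]
We assume that $b_0$ is $C^1$ in $t$, that $b_0,\dot b_0,\sigma_0$ are bounded deterministic Borel functions, and that $\theta\in L^2(\Omega)$. The derivatives $f_v$ and $g'$ need not be bounded. However, the proof of Theorem \ref{thm:adj} uses no bound on $f_v$, and for $g$ it needs only $\xi\in L^2(\Omega)$ and the integrability of $g(X^u(T))$. So that theorem applies. The pair $(p,q)$ does not depend on the control, because $H_x$ and $g'$ do not.

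\begin{theorem}
In this setting, suppose that $\pi(t)=\E[p(t)\mid\G_t]$ has a positive version such that $\hat u=1/\pi$ is admissible. Then $\hat u$ is optimal.
\end{theorem}

\begin{proof}
Here $G=0$ and $W=\log(u/\hat u)-p\,(u-\hat u)$. Conditioning on $\G_t$ in \eqref{incr} gives
\[
J(u)-J(\hat u)=\E\int_0^T\big(\log(\pi(t)u(t))-\pi(t)u(t)+1\big)dt\le0 .\qedhere
\]
\end{proof}

\begin{remark}
Let $b_0=\kappa>0$ and $\theta>0$ be constants. Then $q=0$, the adjoint equation reads $p(t)=\theta+\kappa\int_{\min(t+\delta,T)}^Tp(s)\,ds$, and the substitutions of Theorem \ref{thm:adj} give
\[
\frac1{\hat u(t)}=p(t)=\theta\Big(1+\sum_{k=1}^{N}\frac{\kappa^k}{k!}\big((T-t-k\delta)^+\big)^k\Big).
\]
This piecewise polynomial should replace the exponential in the last remark of \cite{KA}.
\end{remark}

\end{document}
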